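\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{Order and Collapse in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the market of Du and Livne, $n$ men and $n$ women may match early or wait for an assortative match that one more man and one more woman will join. For large $n$ there is usually no stable pattern of early matches. We ask what happens when equally ranked couples decide one at a time, publicly and irrevocably. If a stable pattern exists, it results whether couples are called from the top or from the bottom. In large markets, with Lipschitz type densities bounded away from zero, the two orders lead to very different outcomes. Calling from the top keeps as many couples in the market as any order does, and keeps a positive fraction in expectation. Calling from the bottom makes the market collapse: the expected number of couples who wait is at most a power of $\ln n$. In Du and Livne's local model of $r$ consecutive ranks, this expected number is $\ln r+O(1)$, and the rescaled distances between waiting couples converge to the Poisson--Dirichlet law.
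\end{abstract}

\section{Introduction}

A clearinghouse is useful only if participants wait for it. Du and Livne (2010) show that very little uncertainty is needed to tempt them away. In their model $n$ men and $n$ women know each other's types, and one further pair will arrive just before an assortative match. In a large market, a typical couple has probability close to $1/4$ of preferring to match early if all others wait. With probability tending to one the market is also \emph{chaotic}, meaning that no pattern of early matches is pairwise stable.

Chaos leaves the model without a prediction of how many agents reach the clearinghouse. Can one late pair empty a large market? Does the answer depend on who gets to decide first?

We study these questions in a simple game that always has a pure equilibrium. Equally ranked couples are called in a known order. Each observes the earlier decisions and then either matches by mutual consent or waits. In a market with a stable pattern, calling from the top and calling from the bottom both produce that pattern.

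Our main result is that these two orders separate sharply in large markets, provided the type densities are Lipschitz and bounded away from zero. The top-down order maximizes participation among all orders, and the expected number of waiting couples is proportional to $n$. Under the bottom-up order this number is at most a fixed power of $\ln n$. The reason is that a departure makes waiting more attractive to the couples just below it and less attractive to those just above it. Departures therefore discourage further departures when the calls move down, and encourage them when the calls move up.

Our second result describes who is left. It concerns the local model that Du and Livne obtain as the limit of $r$ consecutive ranks in a large market. There the bottom-up order leaves about $\ln r$ couples waiting, and the large distances between them are asymptotically distributed like the long cycles of a random permutation. For example, the probability that the entire upper half matches early tends to $\ln 2$.

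The closest work is Du and Livne (2010) and its successor, Du and Livne (2016), which also shows that flexible transfers remove the incentive to match early. Their results concern deviations from full participation and the nonexistence of stable outcomes, while ours concern equilibrium participation. Roth and Xing (1994) document unraveling, and Li and Rosen (1998) explain it by insurance. Echenique and Pereyra (2016) show, in a different model, that early offers can spread through strategic complementarities. Doval (2022) proves existence for another notion of dynamic stability. Elliott and Nava (2019) find markets that clear from the top down under bargaining, and Yenmez (2026) studies the subsidy needed to deter early contracts when all other pairs wait.

On the mathematical side, our merging procedure resembles the rewriting of a word into Hall words (Reutenauer, 1993). The principle that a unique monotone factorization has the statistics of permutation cycles is classical; see Sparre Andersen (1954), Sch\"utzenberger (1965), and Abramson and Pitman (2011). Two obstacles prevent us from applying it directly. Mutual consent gives only a partial order, and in the full market the rule for comparison changes with the rank.

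Section 2 defines the game and Section 3 solves a small example. Section 4 states the main theorem and outlines its proof. Section 5 treats the local model, and Section 6 concludes. The remaining proofs are in the Appendix.

\section{The Basic Model}

\paragraph{Players} There are $n$ men and $n$ women with independent types. Men's types have distribution $F$ and density $f$ on $[\underline m,\overline m]$. Women's types have distribution $G$ and density $g$ on $[\underline w,\overline w]$. The ordered types $m_1<\dots<m_n$ and $w_1<\dots<w_n$ are public, and \emph{couple $i$} is the pair $(m_i,w_i)$. We write $u_i=F(m_i)$ and $v_i=G(w_i)$. Ranks $0$ and $n+1$ denote the endpoints of the supports, which we treat as couples who always wait. In the second period one new man and one new woman are drawn from $F$ and $G$, and everyone present is matched assortatively.

\paragraph{Preferences} An agent's payoff is the expected type of his or her partner, and there are no transfers. Let $s<i<t$, and suppose that $s$ and $t$ are the waiting couples nearest to $i$ on either side. By equations (3) and (4) of Du and Livne (2010), both members of couple $i$ strictly prefer matching with each other to waiting exactly when
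\begin{equation}\label{eager}
(1-v_i)\int_{m_s}^{m_i}\!F>v_i\int_{m_i}^{m_t}\!(1-F)
\quad\text{and}\quad
(1-u_i)\int_{w_s}^{w_i}\!G>u_i\int_{w_i}^{w_t}\!(1-G).
\end{equation}
We then call couple $i$ \emph{eager} between $s$ and $t$. Otherwise it is \emph{content}. A content couple remains content if $s$ or $t$ is raised, keeping $s<i$. We refer to this as \emph{monotonicity}.

\paragraph{Game Order} Each couple is called once, in a commonly known order. The man may propose and the woman may accept, in which case they leave. Otherwise both wait. Decisions are public and final, and an indifferent agent chooses to wait. Backward induction gives a unique outcome. Let $W_n^{\downarrow}$ be the number of couples among $1,\dots,n$ who wait under the top-down order $n,\dots,1$. Let $W_n^{\uparrow}$ be the number under the bottom-up order $1,\dots,n$.

\paragraph{Comments on Generality} The market is the one in Du and Livne's chaos theorem, and we have added a protocol for the first period. The protocol allows early contracts only between agents of equal rank. We make no claim about protocols with offers across ranks, or about more than one late pair.

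\section{The Order of Moves in Small Markets}

Du and Livne's example of chaos has uniform types on $[0,1]$, with $m_1=w_1=2/5$ and $m_2=w_2=3/5$. The low couple is content exactly when the high couple leaves. The high couple is content exactly when the low couple waits.

Suppose the high couple moves first. If it waited, the low couple would leave, so it leaves, and the low couple then waits. Now suppose the low couple moves first. If it waited, the high couple would wait too, so it leaves. The high couple then leaves as well. Thus $W_2^{\downarrow}=1$ and $W_2^{\uparrow}=0$.

The same reasoning solves any market. In the bottom-up game, the continuation after couple $s$ waits does not depend on earlier decisions. Let $\tau(s)$ be the next couple to wait in that continuation. Define $\sigma(t)$ in the same way for the top-down game. Then
\begin{align*}
\tau(s)&=\min\{i>s:\ i=n+1,\text{ or $i$ is content between $s$ and $\tau(i)$}\},\\
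\sigma(t)&=\max\{i<t:\ i=0,\text{ or $i$ is content between $\sigma(i)$ and $t$}\}.
\end{align*}
The waiting couples are the iterates of $\tau$ from $0$, or of $\sigma$ from $n+1$.

A \emph{stable arrangement} is a set of waiting couples in which every waiting couple is content, and every other couple is eager, between its nearest waiting neighbors. This is Definition 3 of Du and Livne (2010), who reduce pairwise stability to it.

\begin{proposition}
If a stable arrangement exists, it is the outcome of both the top-down and the bottom-up order.
\end{proposition}

\begin{proof}
Let its waiting ranks be $0=i_0<\dots<i_{L+1}=n+1$. We show that $\tau(i_j)=i_{j+1}$ by downward induction on $j$. By the induction hypothesis and monotonicity, $\tau(s)\le i_{j+1}$ for $i_j\le s<i_{j+1}$. A couple $i$ with $i_j<i<i_{j+1}$ is eager between $i_j$ and $i_{j+1}$, and hence between $i_j$ and $\tau(i)$. So $\tau(i_j)=i_{j+1}$.

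For the other order, induction on $t\in(i_j,i_{j+1}]$ gives $\sigma(t)\le i_j$. Indeed, each $i\in(i_j,t)$ has $\sigma(i)\le i_j$ and so is eager between $\sigma(i)$ and $t$. Upward induction on $j$ now gives $\sigma(i_{j+1})=i_j$.
\end{proof}

Both orders thus extend pairwise stability to chaotic markets. We next ask how far apart the two extensions are.

\section{Collapse}

\begin{theorem}\label{main}
Suppose that $f$ and $g$ are Lipschitz and bounded away from zero on their supports. In the game of Section 2:
\begin{enumerate}
\item For every realization, no order leaves more couples waiting than the top-down order. There is an absolute constant $c>0$ such that $\E W_n^{\downarrow}\ge cn$ for all large $n$.
\item Under the bottom-up order, $\E W_n^{\uparrow}\le(\ln n)^{40}$ for all large $n$.
\end{enumerate}
\end{theorem}

Under the bottom-up order, then, the fraction of agents who match early tends to one in probability. This happens without discounting or risk aversion, and although the entrants move each agent by at most one place. The exponent $40$ has not been optimized.

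\subsection{Roadmap to the Proof of Theorem \ref{main}}

{\bf Step 1. The top-down order}: Its optimality follows from monotonicity.

\begin{lemma}\label{top}
Let $0=i_0<\dots<i_{L+1}\le n+1$. If $i_j$ is content between $i_{j-1}$ and $i_{j+1}$ for $1\le j\le L$, then $W_n^{\downarrow}\ge L$.
\end{lemma}

\begin{proof}
We have $\sigma(i_1)\ge i_0$. If $\sigma(i_j)\ge i_{j-1}$, then $i_j$ is content between $\sigma(i_j)$ and $i_{j+1}$, so $\sigma(i_{j+1})\ge i_j$. The map $\sigma$ is nondecreasing by monotonicity. Its $h$-th iterate from $n+1$ is therefore at least $i_{L+1-h}$.
\end{proof}

Under any order, a couple that waits in equilibrium is content between its eventual neighbors. Lemma \ref{top} therefore proves the first assertion of the theorem. For the linear bound we construct a long sequence of this kind in Section \ref{s:top}.

\medskip\noindent
{\bf Step 2. The bottom-up order as a scan}: The ranks $s,\tau(s),\tau(\tau(s)),\dots$ cut $[s,n+1]$ into a list of intervals. To pass from $s$ to $s-1$, put $[s-1,s]$ at the front of the list. Then merge the first two intervals for as long as the couple separating them is eager between their outer endpoints. This finds $\tau(s-1)$, because a couple $j$ inside an old interval $[p,\tau(p)]$ is eager between $p$ and $\tau(j)$, and hence between $s-1$ and $\tau(j)$.

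We first study a homogeneous version of this procedure. A \emph{gap} is a pair of positive numbers, representing the spacings between consecutive men and between consecutive women. A \emph{word} is a finite sequence of gaps, written from bottom to top. Subwords are always consecutive. A word $B$ has length $\ell(B)$, coordinate sums $x(B)$ and $y(B)$, and \emph{size} $|B|=\sqrt{x(B)y(B)}$. For a parameter $\theta>0$, write
\[
B\succ B'\quad\text{if}\quad x(B)>\theta\,x(B')\ \text{ and }\ y(B)>\theta^{-1}y(B').
\]
This implies $|B|>|B'|$. The \emph{$\theta$-scan} reads a word from top to bottom and keeps a list of pieces. It puts each new gap at the front, and merges the first two pieces $B,B'$ for as long as $B\succ B'$. The pieces that remain are the \emph{blocks} of the word, and $k$ denotes their number. A word with one block is \emph{irreducible}.

\begin{lemma}\label{blocks}
(a) The word $B_1\cdots B_k$ has blocks $B_1,\dots,B_k$ if and only if each $B_j$ is irreducible and $B_j\not\succ B_{j+1}$ for all $j<k$.
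(b) If $B$ and $DB$ are irreducible and $D$ is nonempty, then $|DB|>2|B|$.
\end{lemma}

\begin{proof}
(a) If $B_j\not\succ B_{j+1}$, no subword of $B_j$ can merge with $B_{j+1}$. So $B_j$ is scanned as if it stood alone, and sufficiency follows by induction from the top. Conversely, a boundary that survives is never crossed, and nothing above it changes once the scan has passed it. Each block is thus scanned as if alone, and its comparison with the next block fails.
(b) At some point a piece $D'\succ B$ merges with $B$. By Cauchy--Schwarz, $|D'B|\ge|D'|+|B|>2|B|$.
\end{proof}

\noindent
{\bf Step 3. Random permutations}: Let $\mu$ be the measure on words which, for each length $\ell\ge0$, is the law of $\ell$ gaps whose coordinates are independent exponentials of mean one. A \emph{cluster} is a nonempty word whose first block is its largest. The size of that block is the cluster's \emph{key}. Let $\cK$ be the set of clusters. Cutting a word before each block that is larger than all earlier blocks splits it into clusters with increasing keys. We ignore ties in size, which have measure zero. This is the usual device of cutting a permutation at its records.

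\begin{lemma}\label{cycles}
For every $\theta$ and every measurable $\phi\ge0$ on $\cK$,
\begin{equation}\label{exp}
\int\prod_{\text{clusters }K\text{ of }B}\phi(K)\,d\mu(B)=\exp\int_{\cK}\phi\,d\mu .
\end{equation}
The image of $\mu|_{\cK}$ under $(\ell,x,y)$ is the measure $\nu$ that gives mass $1/\ell$ to length $\ell$, with $x$ and $y$ independent $\Gamma(\ell,1)$ given $\ell$. The cluster lengths of a random word of length $r$ are distributed, as a multiset, like the cycle lengths of a uniform permutation of $r$ objects.
\end{lemma}

\begin{proof}
Concatenate any clusters in increasing order of key. At each junction the lower block is the smaller one, so Lemma \ref{blocks}(a) shows that the blocks, and hence the clusters, are preserved. Words with $j$ clusters therefore contribute $(\int_\cK\phi\,d\mu)^j/j!$, which proves \eqref{exp}.

Take $\phi=z^\ell e^{-px-qy}$ with $0<z<1$ and $p,q\ge0$. The left side is $1/(1-\rho)$, where $\rho=z/((1+p)(1+q))$. So $\int_\cK\phi\,d\mu=\sum_\ell\rho^\ell/\ell$, which is the transform of $\nu$. Taking $\phi=t_\ell z^\ell$ now gives $\exp\sum_\ell t_\ell z^\ell/\ell$, the generating function of cycle types.
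\end{proof}

\noindent
{\bf Step 4. Avalanches}: A cluster can have several blocks, because the two members of a couple can disagree. Call such a cluster \emph{compound}. We need to know that these are rare.

\begin{lemma}\label{compound}
There are absolute constants $A_*\ge1$ and $c,C>0$ with the following property. Call $(\theta,A)$ \emph{admissible} if $A_*\le A\le\infty$ and $|\ln\theta|\le A^{-1/2}$. For every admissible pair, the $\mu$-integral of $e^{ck}$ over compound clusters with key at most $A$ is at most $C$.
\end{lemma}

The idea is that if small blocks could persist, one unusually large gap would absorb them one after another, growing as it went. Long irreducible words would then be more common than Lemma \ref{cycles} allows.

\medskip\noindent
{\bf Step 5. The full market}: Near rank $i$, condition \eqref{eager} is approximately the relation $\succ$ with parameter
\[
\theta_i=\frac{v_i(1-u_i)}{u_i(1-v_i)}.
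\]
This parameter fluctuates with the rank, and one changed comparison can alter many later ones. We therefore compare distributions, one scale at a time. Since $\nu$ does not depend on $\theta$, the parameter affects the formation of a block of size $A$ only through compound clusters. Up to logarithms, this reduces its influence by a factor $\sqrt A$, which offsets its fluctuation over $A$ ranks. We conclude that large blocks form promptly below any waiting couple. A large block, in turn, rules out much smaller blocks shortly above it.

\section{The Couples Who Wait}

We can say much more in the \emph{local market} of Du and Livne (2010, Step 2 and Definition 4). It has ranks $0,\dots,r$, separated by $r$ gaps with independent exponential coordinates. Couples $0$ and $r$ wait by assumption. Couple $i$ is eager between $s$ and $t$ if the word from $s$ to $i$ exceeds the word from $i$ to $t$ in both coordinate sums. This is the limit, as $n\to\infty$, of a band of consecutive ranks at an interior percentile. Its bottom-up outcome is given by the scan with $\theta=1$.

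Let $W_r$ be the number of waiting couples among $1,\dots,r-1$. Let $D_1,D_2,\dots$ be the differences in rank between successive waiting couples, starting from $r$ and going down, followed by zeros. The Poisson--Dirichlet law $\mathrm{PD}(1)$ is the law of the decreasing rearrangement of $U_1,\ (1-U_1)U_2,\ (1-U_1)(1-U_2)U_3,\dots$, for independent uniform variables $U_j$ on $[0,1]$.

\begin{theorem}\label{local}
In the local market under the bottom-up order, as $r\to\infty$:
\begin{enumerate}
\item $\E W_r-\ln r$ has a finite limit, and $(W_r-\ln r)/\sqrt{\ln r}$ converges in law to a standard normal variable.
\item $(D_1/r,D_2/r,\dots)$ converges to $\mathrm{PD}(1)$ in finite-dimensional distributions.
\end{enumerate}
\end{theorem}

The waiting couples are thus concentrated near the bottom. The first coordinate of $\mathrm{PD}(1)$ exceeds $1/2$ with probability $\ln2$, and its mean is the Golomb--Dickman constant $0.6243\ldots$. In the limit, the unbroken run of early matches at the top covers about $62\%$ of the band on average.

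\section{Conclusion}

In the protocol studied here, the order of decisions determines whether a positive share of a large market reaches the clearinghouse. A designer who controls only this order, and who wants participation, should start at the top. Doing so requires knowledge of ranks alone.

We have not determined the exact growth of $W_n^{\uparrow}$ in the full market. Theorem \ref{local} suggests that it is of order $\ln n$. Random orders and offers across ranks also remain open.

\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except where the Lipschitz assumption is used.

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Compound clusters}

For a word $B$ put $\xi=\sqrt{|B|}$ and $\Delta=\sqrt x-\sqrt y$. Irreducible words are clusters, so their image under $(\ell,x,y)$ is dominated by $\nu$. We use two marginals of $\nu$:
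\begin{equation}\label{nu}
\nu(dx)=\frac{1-e^{-x}}{x}\,dx,\qquad
\nu(d\xi\,d\Delta)\le C\,\frac{d\xi}{\xi}\,e^{-\Delta^2}d\Delta .
\end{equation}
The first follows by summing gamma densities and holds also for $y$. For the second, $(p,q)=(\sqrt x,\sqrt y)$ has density $4I_1(2pq)e^{-p^2-q^2}$, where the Bessel function satisfies $I_1(z)\le Ce^z/\sqrt z$. Moreover $dp\,dq=\frac{2\xi}{p+q}\,d\xi\,d\Delta\le d\xi\,d\Delta$.

Both $\sqrt x$ and $\sqrt y$ are within $|\Delta|$ of $\xi$. So $B\not\succ B'$ implies $\xi-|\Delta|\le e^{|\ln\theta|/2}(\xi'+|\Delta'|)$. If $A\ge1$, $|\ln\theta|\le A^{-1/2}$ and $|B'|\le A$, this gives
\begin{equation}\label{drop}
\xi-\xi'\le1+|\Delta|+2|\Delta'|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{compound}]
All blocks considered have size at most $A$. Fix a large constant $b$. Call a block \emph{small} if $\xi\le b$ and \emph{large} otherwise.

\emph{Only large blocks.} Put $V=\sum_{j<k}|\xi_j-\xi_{j+1}|$. As $\xi_k\le\xi_1$, the variation $V$ is at most twice the sum of the decreases. By \eqref{drop},
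$1\le e^{-V}\prod_je^{2+6|\Delta_j|}$.
Integrate this bound using \eqref{nu}, with $1/(\xi_1\xi_2)\le\xi_2^{-2}$ and $1/\xi_j\le1/b$ for $j>2$. Clusters with $k\ge2$ blocks, all large, have measure at most $C^kb^{1-k}$, with $C$ independent of $b$. For large $b$ this is summable against $e^k$.

\emph{Only small blocks.} Every gap of such a word has size at most $b^2$, an event of probability less than one for each gap. Summing a geometric series over lengths, for some $c_1\in(0,1)$ depending on $b$ we get
\begin{equation}\label{small}
\int_{\text{all blocks small}}e^{2c_1(\ell+x+y)}\,d\mu\le C_b .
\end{equation}

\emph{Both kinds.} An \emph{excursion} is a word consisting of one or more large blocks followed by one or more small blocks. Let $\cE=\cE_{\theta,A}$ be the set of excursions. By Lemma \ref{blocks}(a), concatenating excursions preserves their blocks, so the factors can be recovered. Given a cluster with both kinds of block, move its final run of large blocks, if any, to the front. This also preserves the blocks, and gives a concatenation of excursions. The map is one-to-one, since the largest block marks the original start. It only permutes gaps, so it preserves $\mu$. These clusters therefore contribute at most $\sum_{j\ge1}(\int_\cE e^{ck}d\mu)^j$. It suffices to bound $\int_\cE e^{ck}d\mu$ by a constant less than one.

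We first prove the uniform bound
\begin{equation}\label{moment}
\int_\cE(e^{c_1k}+x+y)\,d\mu\le C_b .
\end{equation}
Let an excursion consist of $h$ large blocks followed by a word $S$ of small blocks. Put $\zeta=x(S)+y(S)$, and let $V$ be the variation of $\xi_1,\dots,\xi_h,b$. Since $|\Delta_{h+1}|\le\sqrt\zeta$, inequality \eqref{drop} gives
\[
V\le U:=4\sqrt\zeta+\sum_{j\le h}(2+6|\Delta_j|).
\]
The coordinates of the large blocks sum to at most $2h(b+2U)^2$, and $h\le U$. So the integrand in \eqref{moment} is at most $C_b\,e^{2U-V}e^{c_1(\ell(S)+\zeta)}$. By \eqref{nu}, integrating $e^{2U-V}$ over the large blocks gives at most $(C/b)^he^{8\sqrt\zeta}$, with $C$ independent of $b$. Summing over $h$ and applying \eqref{small} proves \eqref{moment}. We now fix $b$.

Next we show that $\mu(\cE_{1,\infty})<1$. Suppose not. Draw independent excursions $E_1,E_2,\dots$ from the normalized restriction of $\mu$ to $\cE_{1,\infty}$. By \eqref{moment} and the strong law, their cumulative coordinate sums grow linearly, while $x(E_j)$ and $y(E_j)$ are $o(j)$. So for some constant $H$, with probability at least $1/2$, every $j\ge1$ satisfies
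\begin{gather*}
x(E_j)<H+x(E_1\cdots E_{j-1}),\qquad y(E_j)<H+y(E_1\cdots E_{j-1}),\\
x(E_1\cdots E_j)\le Hj .
\end{gather*}
On this event, put a gap from $(H,H+1)^2$ in front of $E_1\cdots E_j$. The scan reads this gap last, and it absorbs every block in turn. The resulting irreducible words form disjoint sets for different $j$. Since $\mu(\cE_{1,\infty})\ge1$, each set has measure at least some $c'>0$ independent of $j$. Hence $\nu(x\le H+1+HJ)\ge c'J$ for all $J$. By \eqref{nu} the left side is $O(\ln J)$, a contradiction.

Finally let $A\to\infty$ with $|\ln\theta|\le A^{-1/2}$. The indicator of $\cE_{\theta,A}$ converges almost everywhere to that of $\cE_{1,\infty}$. Each set $\{x+y\le R\}$ has finite measure, and by \eqref{moment} the excursions outside it have measure at most $C/R$. So $\mu(\cE_{\theta,A})\to\mu(\cE_{1,\infty})<1$. Choose $A_*$ large, and then choose $c$ small, using \eqref{moment} and $e^{ck}\le1+(c/c_1)e^{c_1k}$.
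\end{proof}

\subsubsection{Order statistics}

From now on $n$ is large, and $\Lambda$ is the power of two in $[\ln^2n,2\ln^2n)$. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$, uniformly in the other parameters.

A word is \emph{$t$-regular} if, in each subword, $\sqrt x$ and $\sqrt y$ are within $t$ of $\sqrt\ell$. Chernoff's bound gives $\Pr(|\sqrt{\Gamma(\ell,1)}-\sqrt\ell|>t)\le2e^{-t^2}$. So a random word of length $r$ fails to be $t$-regular with probability at most $4r^2e^{-t^2}$. \emph{Regular} means $\Lambda$-regular. Subwords of a regular word have $|\xi-\sqrt\ell|\le\Lambda$ and $|\Delta|\le2\Lambda$, and the right side of \eqref{drop} is then at most $7\Lambda$.

By the representation of R\'enyi (1953), each of the words
\begin{gather}
\Big(j\ln\frac{u_{j+1}}{u_j},\ j\ln\frac{v_{j+1}}{v_j}\Big)_{1\le j\le n},\label{down}\\
\Big((n+1-j)\ln\frac{1-u_{j-1}}{1-u_j},\ (n+1-j)\ln\frac{1-v_{j-1}}{1-v_j}\Big)_{1\le j\le n}\label{up}
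\end{gather}
has independent exponential coordinates of mean one. The types of rank at least $i$ are in one-to-one correspondence with the gaps $j\ge i$ of \eqref{down}. The types of rank at most $i$ correspond likewise to the gaps $j\le i$ of \eqref{up}.

Let $\cG$ be the event that both words are regular and that
\begin{equation}\label{os}
|(n+1)(u_j-u_i)-(j-i)|\le C\sqrt{j-i}\,\ln n\qquad(0\le i<j\le n+1),
\end{equation}
with the same bound for $v$. Uniform spacings are exponentials divided by their sum. Chernoff's bound with $t=3\sqrt{\ln n}$ therefore gives $\Pr(\cG^c)=O(n^{-2})$.

\begin{lemma}\label{rule}
Let $N\ge\Lambda^{12}$, and let $s<t$ be ranks in $[N,n-N]$ with $t-s\le N$. On $\cG$,
\[
|\ln\theta_s|,\ |\ln\theta_t|\le\Lambda/\sqrt N,\qquad|\ln(\theta_t/\theta_s)|\le\Lambda\sqrt{t-s}/N .
\]
For $s<i<t$, let $B$ and $B'$ consist of gaps $s,\dots,i-1$ and $i,\dots,t-1$ of \eqref{down}. Couple $i$ is eager between $s$ and $t$ if and only if
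\[
x(B)>e^{\eta}\theta_s\,x(B')\quad\text{and}\quad y(B)>e^{\eta'}\theta_s^{-1}y(B').
\]
Here $\eta,\eta'$ depend only on the types of ranks $s,\dots,t$, and $|\eta|,|\eta'|\le\Lambda(t-s)/N$ on $\cG$.
\end{lemma}

\begin{proof}
The first bound is immediate from \eqref{os}. That estimate also gives
\[
\ln\frac{u_t}{u_s}=\ln\frac ts+O\Big(\frac{\sqrt{t-s}\ln n}{N}\Big),\qquad
\ln\frac{1-u_s}{1-u_t}=\ln\frac{n+1-s}{n+1-t}+O\Big(\frac{\sqrt{t-s}\ln n}{N}\Big),
\]
and likewise for $v$. The deterministic terms cancel in $\ln(\theta_t/\theta_s)$.

Between ranks $s$ and $t$, each of $F$, $1-F$, $f$ and the rank itself varies by a factor $\exp O((t-s)\ln n/N)$. Since $dm=(F/f)\,d\ln F$, the ratio $(m_i-m_s)/(m_t-m_i)$ equals $x(B)/x(B')$ up to such a factor. The same holds on the women's side. Substitute in \eqref{eager} and replace $\theta_i$ by $\theta_s$.
\end{proof}

\subsubsection{The top-down order}\label{s:top}

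Here we use the word \eqref{up}, extended by independent gaps, and we set $\theta_i=1$ for $i>n$. Let $s<i<t\le n/2$, and let $B,B'$ be the words from $s$ to $i$ and from $i$ to $t$. On $\cG$, the quantities $1-F$, $1-G$, $f$, $g$ and $n+1-j$ vary over this range by a factor $\exp O((t-s)\ln n/n)$. Bound $F$ by $u_i$ and $G$ by $v_i$ on the left sides of \eqref{eager}. It follows that an eager couple satisfies
\begin{equation}\label{nec}
x(B')<e^\eta\theta_i^{-1}x(B),\qquad y(B')<e^\eta\theta_i\,y(B),\qquad\eta=O((t-s)\ln n/n).
\end{equation}

Set $i_0=0$ and $i_1=1$. Given $i_j$, let $B_j$ be the word from $i_{j-1}$ to $i_j$, and put
\[
h_j=|B_j|,\quad\kappa_j=1+h_j^{-2/3},\quad X=\kappa_j\theta_{i_j}^{-1}x(B_j),\quad Y=\kappa_j\theta_{i_j}y(B_j).
\]
Let $i_{j+1}$ be the first rank for which $x(B_{j+1})>X$ or $y(B_{j+1})>Y$. Given the past, the length of $B_{j+1}$ is $\ell=1+\min(\Pi_X,\Pi_Y)$, where $\Pi_X,\Pi_Y$ are independent Poisson variables with means $X,Y$.

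Put $z=\sqrt{XY}=h_j+h_j^{1/3}$, and suppose by symmetry that $X\le Y$. For large $z$ we have $\E\ell\le z-c\sqrt z$. This is clear if $X\le z-\sqrt z$. Otherwise $Y\le z+2\sqrt z$, and the central limit theorem gives $\E(\Pi_X-\Pi_Y)^+\ge c\sqrt z$. For all $z$,
\[
\operatorname{Var}\ell\le\E(\Pi_X-X)^2+\E\big((X-\Pi_Y)^+\big)^2\le2z .
\]
Let $S\ge h_{j+1}$ be the average of the two coordinate sums of $B_{j+1}$. Wald's identities give $\E S=\E\ell$ and $\E(S-\ell)^2=\E\ell/2$. Therefore
\[
\E[h_{j+1}^2\mid\text{past}]\le(\E\ell)^2+C(1+z)\le h_j^2-h_j+C .
\]
Summing gives $\sum_{j\le J}\E h_j\le CJ$, and hence $\E i_{J+1}\le CJ$. The maximal inequality for the nonnegative supermartingale $h_j^2+C(n-j)$, $j\le n$, gives $\Pr(\max_{j\le n}h_j>n^{0.55})\to0$.

Take $J=\lfloor cn\rfloor$ with $c$ small. With probability at least $1/2$, the event $\cG$ holds, $i_{J+1}\le n/2$, and $h_j\le n^{0.55}$ for all $j\le J+1$. These words then have length at most $2n^{0.55}$, so $e^\eta\le\kappa_j$ in \eqref{nec}. Each of $i_1,\dots,i_J$ is thus content between its neighbors in the sequence. Lemma \ref{top} gives $\E W_n^{\downarrow}\ge J/2$, which completes part (1).

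\subsubsection{Batches}

Run the $\theta$-scan on an infinite supply of independent exponential gaps. Let $T_A$ be the first number of gaps read at which, after merging, the first block has size greater than $A$. The word read by then is an \emph{$A$-batch}. Its \emph{profile} is the list of triples $(\ell,x,y)$ of its blocks. Let $Q_{\theta,A}$ be the law of the profile. Let $\cR_A$ be the set of words whose blocks all have size at most $A$. Then $T_A>r$ exactly when the first $r$ gaps read form a word in $\cR_A$.

A comparison of $B$ with $B'$ is a \emph{$\delta$-tie} if $x(B)/(\theta x(B'))$ or $\theta y(B)/y(B')$ lies in $[e^{-\delta},e^\delta]$. When the scan passes a boundary, the piece $B'$ above it is known. Every piece later compared across this boundary is an irreducible word formed by the next gaps read. So by \eqref{nu},
\begin{equation}\label{tie}
\Pr(\text{a $\delta$-tie ever occurs at this boundary}\mid\text{gaps above it})\le4\delta .
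\end{equation}

\begin{lemma}\label{batch}
Let $(\theta,A)$ be admissible, with $\Lambda^8\le A\le n$.
\begin{enumerate}
\item[(a)] Outside a set of negligible measure, words in $\cR_A$ are regular, have at most $\Lambda$ blocks, and have length less than $2\Lambda A$. In particular $\Pr(T_A>2\Lambda A)$ is negligible.
\item[(b)] If $(\theta,2A)$ is admissible and $2A\le n$, then $\E T_{2A}/\E T_A\le2\exp(C\Lambda^2/\sqrt A)$.
\item[(c)] If $(\theta',A)$ is admissible, then $\dtv(Q_{\theta,A},Q_{\theta',A})\le C\Lambda^3\sqrt A\,|\ln(\theta/\theta')|$, up to a negligible term.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A word of size at most $A$ has $x\le A$ or $y\le A$. By \eqref{nu}, the irreducible ones have measure at most $C\ln A$. Lemma \ref{compound} and \eqref{exp} then give $\int_{\cR_A}e^{ck}d\mu\le A^C$. So the words of length $r$ in $\cR_A$ that are not $t$-regular, or that have more than $t$ blocks, have measure at most $4r^2e^{-t^2}+A^Ce^{-ct}$. All other words in $\cR_A$ have length at most $t(\sqrt A+t)^2$. Take $t=\Lambda$ for $r\le n^2$. For $r>n^2$ take $t=r^{1/5}$, in which case no other words of length $r$ exist. Sum over $r$.

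(b) We have $\E T_A=\mu(\cR_A)$. By \eqref{exp}, the logarithm of the ratio is the measure of the clusters with key in $(A,2A]$. By (a) we may restrict to regular clusters with at most $\Lambda$ blocks. The first block has $\sqrt x\in[\sqrt A-2\Lambda,\sqrt{2A}+2\Lambda]$, a set of measure at most $\ln2+C\Lambda/\sqrt A$. By \eqref{drop}, each further block has $\xi\in[\xi_1-7\Lambda^2,\xi_1]$, a set of measure at most $C\Lambda^2/\sqrt A$. Sum the geometric series.

(c) Put $\delta=|\ln(\theta/\theta')|$. A word whose $\theta$-scan has no $\delta$-tie is scanned identically under $\theta'$. Let $\cT$ be the set of regular compound clusters that have size greater than $A$, at most $\Lambda+1$ blocks, all blocks after the first of size at most $A$, and a $\delta$-tie in their scan. We claim that
\begin{equation}\label{T}
\mu(\cT)\le C\Lambda^3\sqrt A\,\delta .
\end{equation}
Such a cluster has length at least $A/2$, so one of its blocks has length at least $A/(4\Lambda)$. By \eqref{drop}, all $\xi_j$ lie in $[\xi_1-7\Lambda^2,\xi_1]$, and $\xi_1\le\sqrt A+7\Lambda$. Hence every block has $\xi_j\ge\frac13\sqrt{A/\Lambda}$, and has size and length at most $2A$. Given one block, each other block ranges over a set of measure at most $\beta=C\Lambda^{5/2}/\sqrt A\le1/2$.

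By Lemma \ref{blocks}(b), a scan has at most $C\ln n$ times at which the word read is irreducible with size in $[1,2A]$. By \eqref{tie}, a tie occurs within $2A$ steps with probability at most $8A\delta$. So the possible blocks with an internal tie have measure at most $CA\delta\ln n$. In the same way, given $B_{j+1}$, the possible blocks $B_j$ that produce a tie at their common boundary have measure at most $C\delta\ln n$. The block $B_{j+1}$ itself ranges over measure at most $C\ln n$. Thus
\[
\mu(\cT)\le C\sum_{k\ge2}k\big(A\delta\,\beta^{k-1}\ln n+\delta\,\beta^{k-2}\ln^2n\big),
\]
which proves \eqref{T}. The same bound holds for $\theta'$. Let $\varepsilon$ denote the right side of \eqref{T} plus a suitable negligible term. We may assume that $\varepsilon\le1$.

A batch with several blocks is a compound cluster. By (a), apart from negligible probability, it either lies in $\cT$ or is a batch with the same profile under $\theta'$. The same is true with the parameters exchanged. So the restrictions of $Q_{\theta,A}$ and $Q_{\theta',A}$ to profiles with several blocks differ by at most $C\varepsilon$ in variation norm.

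Now let $q_\theta$ be the law of the triple $(\ell,x,y)$ of the whole batch, and let $\pi$ be that of one gap. Let $\gamma_\theta$ be the image under $(\ell,x,y)$ of $\mu$ on clusters with key at most $A$. We work in the convolution algebra of finite signed measures on $\mathbb R^3$. By \eqref{exp}, the image of $\mu|_{\cR_A}$ is $e^{\gamma_\theta}$. Adding one gap to a word of $\cR_A$ gives either a nonempty word of $\cR_A$ or a batch, and each of these arises once. Hence $\pi e^{\gamma_\theta}=e^{\gamma_\theta}-1+q_\theta$, and so
\[
1-q_\theta=(1-\pi)e^{\gamma_\theta},\qquad
1-q_{\theta'}=(1-q_\theta)\,e^{\gamma_{\theta'}-\gamma_\theta}.
\]
On $\{\sqrt{xy}\le A\}$, both $\gamma_\theta$ and $\gamma_{\theta'}$ equal $\nu$. Elsewhere they come from compound clusters, so (a) and \eqref{T} give $\|\gamma_{\theta'}-\gamma_\theta\|\le C\varepsilon$. Therefore $\|q_\theta-q_{\theta'}\|\le2(e^{C\varepsilon}-1)\le C\varepsilon$. A profile with one block is just its triple. Subtracting the contribution of profiles with several blocks finishes the proof.
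\end{proof}

\subsubsection{Slowly varying rules}

Fix $N$ with $\Lambda^{12}\le N\le n$. A \emph{perturbed scan} also reads independent exponential gaps. After $j$ gaps have been read, it merges pieces $B,B'$ when
\[
x(B)>e^{\eta}\vartheta_j\,x(B')\quad\text{and}\quad y(B)>e^{\eta'}\vartheta_j^{-1}y(B').
\]
The numbers $\eta,\eta'$ are specified for every pair of adjacent subwords in which $B$ begins with the latest gap. They and $\vartheta_j$ are functions of the gaps read so far, and $\vartheta_0$ is a constant. We require that always
\begin{equation}\label{tame}
|\ln\vartheta_j|\le\frac{\Lambda}{\sqrt N},\qquad
\Big|\ln\frac{\vartheta_j}{\vartheta_{j'}}\Big|\le\frac{\Lambda\sqrt{|j-j'|}}{N},\qquad
|\eta|,|\eta'|\le\frac{\Lambda\,\ell(BB')}{N}.
\end{equation}
If such a scan is restarted with an empty list at a stopping time, then given the past it is again a perturbed scan. During the first $L$ steps, its thresholds are within a factor $e^{2\Lambda L/N}$ of those of the $\vartheta_0$-scan, which we call the \emph{exact} scan.

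\begin{lemma}\label{perturbed}
Let $A$ be a power of two with $\Lambda^8\le A\le N/\Lambda^4$. Every perturbed scan satisfies $\Pr(T_A>2\Lambda A)\le C\Lambda^{11}A/N$.
\end{lemma}

\begin{proof}
Let $\epsilon(A)$ be the supremum, over perturbed scans, of the total variation distance between the law of the $A$-batch profile and $Q_{\vartheta_0,A}$. All pairs $(\vartheta_j,A)$ are admissible. By Lemma \ref{batch}(a) it suffices to prove that $\epsilon(A)\le C\Lambda^{11}A/N$. Negligible terms are smaller than $A/N$, and we absorb them.

For $A=\Lambda^8$, run the perturbed and exact scans on the same gaps. Put $L=2\Lambda A$ and $\delta=2\Lambda L/N$. The batches agree unless the exact scan has $T_A>L$ or a $\delta$-tie in its first $L$ steps. By \eqref{tie}, $\epsilon(A)\le CL\delta\le C\Lambda^{11}A/N$.

To pass from $A$ to $2A$, put $L=4\Lambda A$ and $\delta=2\Lambda L/N$. In the exact scan, a piece of size at most $A$ cannot absorb a larger block. So its input splits into independent $A$-batches. A merger with older blocks can occur only at the last step of a batch, and such mergers are determined by the profiles. The first $2A$-batch ends after some number $M$ of $A$-batches. This is a stopping time for the profiles, and Wald's identity gives $\E M=\E T_{2A}/\E T_A$.

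Split the input of the perturbed scan into $A$-batches by successive restarts. Couple their profiles with those of the exact scan one at a time, maximally given the past. As long as the profiles have agreed and at most $L$ gaps have been read, Lemma \ref{batch}(c) and \eqref{tame} bound the chance of a mismatch at the next batch by
\[
\epsilon(A)+C\Lambda^3\sqrt A\cdot\Lambda\sqrt L/N\le\epsilon(A)+C\Lambda^5A/N .
\]
Apart from negligible probability, the exact scan has $T_{2A}\le L$ and its first $L$ gaps form a regular word. Work on this event. The probability of a mismatch among the first $M$ profiles is then at most $\E M\,(\epsilon(A)+C\Lambda^5A/N)$.

It remains to check that equal profiles are merged in the same way. In the exact scan, call a boundary \emph{major} if it is the starting point, or if the first block has size greater than $A/2$ when the scan passes it. Successive major boundaries enclose an $(A/2)$-batch, so by regularity they are at least $A/4$ apart. There are thus at most $16\Lambda+1$ in the first $L$ steps. They are reached at stopping times. By \eqref{tie} and \eqref{nu}, outside an event of probability $C\Lambda\delta$, none of them has a $\delta$-tie, and none is the top of an irreducible word of size in $(A,e^\delta A]$.

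By regularity, a piece of size greater than $A$ exceeds a piece of size at most $A/2$ by a factor of at least $3/2$ in each coordinate. Such a comparison is a merger and is not a tie. Two facts follow for the exact scan. First, no comparison with an older block at the last step of an $A$-batch is a $\delta$-tie. Second, after that step the top of the first block is major, so this block has size greater than $e^\delta A$.

Now argue by induction over the batches. A perturbed merger requires $|B|>e^{-\delta}|B'|$. By the second fact, the perturbed scan does not merge with older blocks before the last step of the next batch. By the first fact, it makes the same mergers as the exact scan at that step. The two $2A$-batch profiles therefore agree. With Lemma \ref{batch}(b), we obtain
\[
\frac{\epsilon(2A)}{2A}\le e^{C\Lambda^2/\sqrt A}\,\frac{\epsilon(A)}{A}+\frac{C\Lambda^5}{N}.
\]
The product of the exponential factors over powers of two $A\ge\Lambda^8$ is bounded, and there are at most $\log_2n$ steps. This proves the lemma.
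\end{proof}

\subsubsection{Counting the waiting couples}

We now prove part (2). At most $4\Lambda^{12}$ ranks have $\min(i,n-i)<2\Lambda^{12}$. Every other rank lies in a set
\[
I_N=\{i:\ 2N\le\min(i,n-i)<4N\},
\]
where $N\ge\Lambda^{12}$ is a power of two. Fix $N$, and put $\ell_i=\tau(i)-i$. The intervals $(i,\tau(i))$ of waiting couples are disjoint. So at most $C\Lambda^4$ waiting couples in $I_N$ have $\ell_i>N/(8\Lambda^4)$.

Divide the remaining ranks into classes $I_{N,A}$, indexed by the powers of two $A\in[\Lambda^8,N/\Lambda^4]$. For $A=\Lambda^8$ the class is defined by $\ell_i\le A/8$. For larger $A$ it is defined by $A/16<\ell_i\le A/8$. Membership depends only on the types of rank at least $i$. We have
\begin{equation}\label{class}
\#I_{N,\Lambda^8}\le4N,\qquad\E\,\#I_{N,A}\le CN/A\quad(A>\Lambda^8).
\end{equation}
For the second bound, suppose that $i'<i$ are in the class and $i-i'\le A/64$. Then $\tau(i')>i$, so $i$ is eager between $i'$ and $\tau(i)$. On $\cG$ this contradicts Lemma \ref{rule} and regularity, since the lower word has length at most $A/64$ and the upper word has length greater than $A/16$.

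Consider the scan of Step 2, started with an empty list at rank $i$, with sizes measured in the word \eqref{down}. We claim that on $\cG$, if $i\in I_{N,A}$ waits in equilibrium, then this scan has $T_A>2\Lambda A$.

Suppose not. Since $i$ waits, the scan agrees below $i$ with the scan of the whole market. By regularity, some equilibrium interval then has length at least $A/2$ and upper endpoint in $[i-2\Lambda A,i]$. Follow the equilibrium intervals upward from it until the first one of length at most $A/8$. Since $\ell_i\le A/8$, this takes at most $16\Lambda+1$ steps. Let $\lambda$ and $\lambda'$ be the lengths of two successive intervals, each truncated at $A/2$, and suppose that $\lambda'<\lambda$. By monotonicity, the couple $p$ separating them is content between $p-\lambda$ and $p+\lambda'$. Lemma \ref{rule} and regularity give
\[
\sqrt\lambda-\Lambda\le e^{\Lambda^{-3}}(\sqrt{\lambda'}+\Lambda),
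\qquad\text{so}\qquad\sqrt\lambda-\sqrt{\lambda'}\le C\Lambda^{-3}\sqrt A .
\]
The total decrease is thus at most $C\Lambda^{-2}\sqrt A$. But it must be at least $\sqrt{A/2}-\sqrt{A/8}$. This proves the claim.

Now condition on the types of rank at least $i$. Define a perturbed scan by taking $\vartheta_j=\theta_{i-j}$ and the errors $\eta,\eta'$ of Lemma \ref{rule}. From the first step at which \eqref{tame} would fail, or after $N$ steps, freeze $\vartheta$ at its previous value and set the errors to zero, supplying further independent gaps as needed. If \eqref{tame} fails at the start, use $\vartheta=1$ throughout. On $\cG$ this scan is the true one for $N$ steps. The claim and Lemma \ref{perturbed} give
\[
\Pr(i\in I_{N,A},\ i\text{ waits},\ \cG)\le\Pr(i\in I_{N,A})\cdot C\Lambda^{11}A/N .
\]
By \eqref{class}, the first class contributes at most $C\Lambda^{19}$ to the expected number of waiting couples, and each other class contributes at most $C\Lambda^{11}$. There are at most $\log_2n$ values of each of $A$ and $N$. Hence
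\[
\E W_n^{\uparrow}\le C\Lambda^{19}\ln n+n\Pr(\cG^c)\le C(\ln n)^{39},
\]
which completes the proof of Theorem \ref{main}.\qed

\subsection{Proof of Theorem \ref{local}}

We use three classical facts about a uniform permutation of $r$ objects (Arratia, Barbour and Tavar\'e, 2003). Its number of cycles has mean $\sum_{j\le r}1/j$. This number is asymptotically normal, with mean and variance $\ln r$. Its cycle lengths, in decreasing order and divided by $r$, converge to $\mathrm{PD}(1)$.

Take $\theta=1$. In \eqref{exp} put $\phi=z^\ell(1+th)$ with $h\ge0$ bounded, and compare coefficients of $tz^r$. For a random word of length $r$ this gives
\begin{equation}\label{intensity}
\E\sum_{\text{clusters }K}h(K)=\int_{\cK\cap\{\ell\le r\}}h\,d\mu .
\end{equation}
By monotone convergence the identity holds for every $h\ge0$.

The number of blocks is $W_r+1$. It exceeds the number of clusters by $\sum_K(k(K)-1)$. By \eqref{intensity} and Lemma \ref{compound} with $A=\infty$, the mean of this nonnegative excess increases to a finite limit. Part (1) now follows from Lemma \ref{cycles}.

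Compound clusters have finite total measure. So by \eqref{intensity}, the probability that some cluster longer than $\sqrt r$ is compound tends to zero. With probability tending to one the word is also $(\ln r)$-regular, and then size and length differ by $o(r)$ uniformly over subwords. The coordinates of $\mathrm{PD}(1)$ are almost surely positive and distinct. Hence, for fixed $j$ and with probability tending to one, the $j$ longest clusters are single blocks and have the $j$ largest keys, in the same order. Keys increase from bottom to top, so the lengths of these clusters are $D_1,\dots,D_j$. Lemma \ref{cycles} gives part (2).\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abramson, J. and J. Pitman (2011). Concave majorants of random walks and related Poisson processes. \emph{Combinatorics, Probability and Computing} 20, 651--682.

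Arratia, R., A. D. Barbour and S. Tavar\'e (2003). \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. European Mathematical Society.

Doval, L. (2022). Dynamically stable matching. \emph{Theoretical Economics} 17, 687--724.

Du, S. and Y. Livne (2010). Chaos and unraveling in matching markets. arXiv:1009.0769.

Du, S. and Y. Livne (2016). Rigidity of transfers and unraveling in matching markets. Working paper.

Echenique, F. and J. S. Pereyra (2016). Strategic complementarities and unraveling in matching markets. \emph{Theoretical Economics} 11, 1--39.

Elliott, M. and F. Nava (2019). Decentralized bargaining in matching markets: Efficient stationary equilibria and the core. \emph{Theoretical Economics} 14, 211--251.

Li, H. and S. Rosen (1998). Unraveling in matching markets. \emph{American Economic Review} 88, 371--387.

R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 4, 191--231.

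Reutenauer, C. (1993). \emph{Free Lie Algebras}. Oxford University Press.

Roth, A. E. and X. Xing (1994). Jumping the gun: Imperfections and institutions related to the timing of market transactions. \emph{American Economic Review} 84, 992--1044.

Sch\"utzenberger, M.-P. (1965). On a factorisation of free monoids. \emph{Proceedings of the American Mathematical Society} 16, 21--24.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica} 2, 195--223.

Yenmez, M. B. (2026). Market unraveling and the cost of prevention. arXiv:2612.34005.

\endgroup
\end{document}
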